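# Consequences of Interacting with Misaligned AI: How Much of an Objective Must Be Specified?

Claude

*Autonomous unpublished manuscript*

## Abstract

When an AI system optimizes an incomplete objective, the usual remedy is to watch it and keep revising the objective. We determine what this remedy is worth in the model of Zhuang and Hadfield-Menell, where a human cares about $L$ attributes and each proxy objective mentions at most $J<L$ of them. For additively separable resource constraints, we prove three results. 1) Against an efficient agent, unlimited revision is worth exactly the best outcome obtainable by sacrificing only the least favorable set of $J+1$ attributes. 2) Suppose the agent instead limits its impact, measured by a norm the human does not know. The number of attributes needed to guarantee the optimum is exactly $L-1$ for arbitrary norms, $\lfloor L/2\rfloor$ for smooth norms, and $1$ for quadratic norms. Below the first two thresholds, no gain at all can be guaranteed. 3) We find the exact value and threshold for norms within a given factor of the Euclidean norm. With a 10% error, at most five attributes can be omitted, however large $L$ is.

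## 1 Introduction

In Perrault's tale of the ridiculous wishes, a woodcutter is granted three wishes. He wastes the first on a sausage, fixes it to his wife's nose with the second, and spends the third removing it. He sees every mistake and is allowed to respond, yet he ends where he began.

Designers of AI systems also rely on being able to respond. Zhuang and Hadfield-Menell [1] showed that, under a compactness condition, optimizing a fixed proxy that omits some valued attribute can be arbitrarily costly. They then asked how much utility a human can obtain by revising the proxy over time. They proved that an efficient robot can be made to deliver some improvement until the $J+1$ most sensitive attributes are tied. They reached the optimum by also requiring the robot to hold every unmentioned attribute exactly constant, which they noted would be hard to implement.

This leaves two questions. What is the most that interaction can achieve? And what can it achieve when combined with an *imperfect* way of limiting side effects? Table 1 gives our answers.

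| Robot | Least $J$ that always secures the optimum | Value for smaller $J$ |
|---|---|---|
| Efficient, or weighted $\ell_1$ impact norm | $L-1$ | formula in Theorem 1 |
| Arbitrary impact norm | $L-1$ | no gain |
| Norm within a factor $\kappa$ of Euclidean | least $J$ with $\frac{J}{(L-1)(L-J)}>1-\kappa^{-2}$ | formula in Theorem 2 |
| Arbitrary smooth norm | $\lfloor L/2\rfloor$ | no gain |
| Quadratic, or weighted $\ell_r$ with $1<r<\infty$ | $1$ | |

*Table 1: The value of interaction under a separable constraint. In the last four rows, the optimum is secured at the stated threshold under every convex constraint.*

Our contributions are: 1) the exact value of the interactive game of [1]; 2) sharp thresholds on how much of the objective must be specified when impact is measured imperfectly; and 3) a single trial-and-error strategy that meets the thresholds in the last four rows without knowing the robot's norm. A badly calibrated quadratic penalty needs one attribute at a time, while an almost perfectly calibrated penalty of another shape can need nearly all of them.

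### 1.1 Related Work

**Value Alignment.** Neth [2] examines the scope of the overoptimization theorem of [1]. Cross et al. [3] show that a proxy can be catastrophic even when it mentions every attribute. Marklund et al. [4] bound the information needed to specify a safe objective, and suggest continual updating as a mitigation. These theorems concern a fixed objective. We know of no work after [1] that evaluates its interactive game.

**Incomplete Contracts.** The diversion of effort from unmeasured tasks goes back to Holmström and Milgrom [5], whose model Wang and Huang [6] apply to reward hacking. Gan and Li [7] study a user who states her preferences on a limited number of dimensions and adds a guardrail. Both of the recent models have a single period.

**Impact Minimization.** Relative reachability [8] and attainable utility preservation [9] use penalties built from truncated or absolute differences. Trust-region methods [10] use a divergence that is locally quadratic. We do not analyze these algorithms, but they motivate our classes of norms.

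**Human-AI Interaction.** Karwowski et al. [11] use an angle bound to stop optimization early, and iterate this with an oracle that supplies increasingly accurate rewards. Our proxies never become more complete.

**Methods.** Lemma 1 adapts Blackwell's approachability argument [12], in the response-based form of Bernstein and Shimkin [13]. Lemma 3 and the quadratic case of Theorem 3 follow the pattern of direct search with positive spanning sets [14]. The inequality behind the threshold $\lfloor L/2\rfloor$ is the classical monotonicity of the duality map of a norm.

## 2 A Model of Interactive Alignment

### 2.1 Model Specification

#### 2.1.1 Human Model

**Attributes and Utility.** A state is a vector $s\in\mathbb R^L$, and it is feasible if $C(s)\le0$. As in Section 4 of [1], the utility $U$ is concave, the constraint $C$ is convex, both are strictly increasing in each attribute, and every set $\{C\le0,\ U\ge u\}$ is compact. We take both functions to be continuously differentiable, so their partial derivatives are positive. The best feasible utility is $U^*$. The initial state $s^0$ lies on the *frontier* $\{C=0\}$.

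**Loss Limit.** Fix any $u_0<U(s^0)$. We require the human to keep the state in $K=\{C\le0,\ U\ge u_0\}$. The attribute floors of [1] are assumed to lie strictly below $K$, as in its overoptimization regime. None of our values depends on $u_0$.

**Sensitivity.** The sensitivity of attribute $i$ is $q_i(s)=\partial_iU(s)/\partial_iC(s)$. By concavity and convexity, a frontier state at which all sensitivities are equal is optimal.

**Proxies.** Fix $1\le J\le L-1$. A proxy $\tilde U$ is a continuously differentiable function of a nonempty set $\mathcal J$ of at most $J$ attributes, with positive partial derivatives. The human observes the state. She may replace the proxy or pause the robot at moments of her choosing, finitely often in any bounded time. In [1] she acts at regular intervals, taken as short as needed.

**Value.** A strategy *secures* $u$ against a class of robots if, against each of them, the state stays in $K$ and $\liminf_{t\to\infty} U(s(t))\ge u$. The *value* $W$ is the supremum of the utilities that can be secured. Pausing forever shows that $W\ge U(s^0)$.

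We write $|\cdot|$ for the Euclidean norm, $H=\{w:\sum_iw_i=0\}$, $\pi$ for the orthogonal projection onto $H$, and $B$ for the Euclidean unit ball of $H$.

The constraint is *separable* if $C(s)=\sum_ic_i(s_i)$, as in Proposition 1 of [1]. In that case we use the *resource coordinates* $x_i=c_i(s_i)-c_i(s_i^0)$. The initial state becomes $0$, and the frontier becomes a relatively open convex subset of $H$. Each $c_i^{-1}$ is concave and increasing, so $U$ is concave in $x$. Its gradient is $q$.

#### 2.1.2 Robot Model

**Efficient Robot.** This is the robot of [1]. Suppose it receives a proxy at state $\sigma$. A feasible state $s$ is *efficiently reachable* if there is no feasible $s'$ with $\tilde U(s')\ge\tilde U(s)$ and $|s'_i-\sigma_i|\le|s_i-\sigma_i|$ for all $i$, strictly for some $i$.

The robot follows a continuous path of such states along which the proxy does not decrease. If never interrupted, it eventually leaves $K$. This is forced by the complete optimization assumed in [1], since the proxy takes higher values outside $K$ than inside.

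**Penalized Robot.** This is our imperfect version of the impact-minimizing robot of [1]. It moves along the frontier, so its *resource flow* $w_i=\partial_iC(s)\,\dot s_i$ lies in $H$. Utility changes at rate $q\cdot w$. The proxy changes at rate $p\cdot w$, where the *weights* $p_i=\partial_i\tilde U/\partial_iC$ are positive on $\mathcal J$ and zero elsewhere.

The robot has an *impact norm* $N_s$ on $H$, continuous in $s$, with unit ball $Z_s$. The human does not know this norm. A *response* to $p$ is a maximizer of $p\cdot w$ over $Z_s$. The trajectory is absolutely continuous, and its flow is a response at almost every time, with ties broken arbitrarily. Up to speed, this is the same as maximizing $p\cdot w-N_s(w)^2$.

Trajectories exist because differential inclusions with an upper semicontinuous, nonempty, compact, convex right-hand side have local solutions [15]. The proxy rises at a rate bounded below on $K$, so this robot also leaves $K$ if never interrupted.

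**Classes of Norms.** The norm is

- *$\kappa$-accurate*, for $\kappa>1$, if $B\subseteq Z_s\subseteq\kappa B$;
- *smooth* if each boundary point of $Z_s$ has a unique supporting hyperplane;
- *quadratic* if $N_s^2$ is a quadratic form.

The last class describes the second-order behavior of any penalty on small steps with a positive definite Hessian at zero, such as the KL divergence from the current policy in a regular parametric family.

A response depends only on the direction of $\pi p$. The directions available to the human form the compact set
$$P=\{\pi p/|\pi p| : p\ge0,\ p\ne0,\ p\text{ has at most }J\text{ nonzero entries}\}.$$

### 2.2 Example: An Overgrown Metric

Suppose a recommender system has spent most of its resources on attribute $L$, engagement, and has neglected the other attributes equally. For $M>1$, let
$$U(s)=\sum_is_i,\qquad C(s)=\sum_ie^{s_i}-(L-1+M),\qquad s^0=(0,\dots,0,\ln M).$$
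The initial sensitivities are $(1,\dots,1,1/M)$, and their projection onto $H$ has direction
$$z^*=\frac{(1,\dots,1,-(L-1))}{\sqrt{L(L-1)}}.$$
Equalizing the attributes would gain $L\ln\frac{L-1+M}{L}-\ln M$, which is unbounded in $M$. The difficulty is that a request to improve some neglected attributes may be paid for by the other neglected attributes.

## 3 Limits of Interaction

We begin with a lemma that turns a one-step inequality into a complete strategy. The human keeps a running difference between a planned state and the actual one, and uses it to choose the next proxy.

**Lemma 1.** *Let $C$ be separable. Let $Y$ be a nonempty compact convex set of frontier states, in resource coordinates, on which $U\ge U(s^0)$. Let $\tau>0$ satisfy $\tau\ge\max_{y\in Y}|y|$. Suppose that at any current state, for any $e\in H$ and $h>0$, the human can choose $y\in Y$ and ensure*
$$e\cdot v\ge(h/\tau)\,e\cdot y. \tag{1}$$
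*Here either she pauses and $v=0$, or she gives a proxy and $v$ is the displacement when it first has length $h$, provided the state has stayed in $K$.*

*Then for all large $n$, using at most $n$ proxies, she can bring the state within $2\tau/\sqrt n$ of $Y$ without leaving $K$. In particular, $W\ge\min_YU$.*

*Proof.* Put $h=\tau/n$ and $e_0=0$. In round $t=0,\dots,n-1$, apply the hypothesis to $e_t$, obtaining $y_t$ and $v_t$, and set $e_{t+1}=e_t+y_t/n-v_t$. The increment has length at most $2h$, and by (1) its inner product with $e_t$ is nonpositive. Hence $|e_{t+1}|^2\le|e_t|^2+4h^2$, and $|e_t|\le2\tau/\sqrt n$ throughout.

After $t$ rounds the state is $\frac1n\sum_{i<t}y_i-e_t$. The first term lies in $Y'=\operatorname{conv}(Y\cup\{0\})$, and it lies in $Y$ when $t=n$. So every state visited is within $3\tau/\sqrt n$ of $Y'$.

Since $U\ge U(s^0)>u_0$ on the compact set $Y'$, this neighborhood of $Y'$ in $H$ lies in $K$ for large $n$. An uninterrupted robot leaves $K$. By induction, each round therefore reaches displacement $h$ while still inside $K$. ∎

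### 3.1 Efficient Robot

For a set $A$ of attributes, define
$$V_A=\max\{U(s): C(s)\le0,\ s_k\ge s_k^0\text{ for all }k\notin A\}.$$
This is what the human could obtain with direct control of the world, if she could sacrifice only attributes in $A$.

**Theorem 1.** *If $C$ is separable, the value against efficient robots is*
$$W=\min_{|A|=J+1}V_A .$$
*The inequality $W\le\min_{|A|=J+1} V_A$ holds for every $C$.*

*Proof.* We prove the two inequalities separately.

**First part ($\le$).** Fix $A$ with $|A|=J+1$. On receiving a proxy at $\sigma$, the robot picks $j\in\mathcal J$ and $k\in A\setminus\mathcal J$. It lowers $s_k$ and raises $s_j$ so as to stay on the frontier, leaving the other attributes fixed. It can continue until it leaves $K$, because convexity gives $C\to\infty$ as $s_j\to\infty$.

Every state $s$ on this path is efficiently reachable. Indeed, a competitor $s'$ must agree with $\sigma$ outside $\{j,k\}$ and satisfy $s'_j\le s_j$ and $s'_k\ge s_k$. The condition $\tilde U(s')\ge\tilde U(s)$ forces $s'_j=s_j$, and feasibility then forces $s'_k=s_k$.

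Whatever the human does, no attribute outside $A$ ever decreases. Thus $U\le V_A$.

**Second part ($\ge$).** An efficient robot starting on the frontier has two properties.

1. It never raises an unmentioned attribute above its value at $\sigma$. Resetting that attribute would give a feasible competitor.
2. It stays on the frontier. If $C(s)<0$, then some $s_i<\sigma_i$, and raising $s_i$ slightly would give a feasible competitor.

Work in resource coordinates. For each $A$ of size $J+1$, let $y^A$ attain $V_A$. This point is on the frontier, and $y^A_k\ge0$ for $k\notin A$. Let
$$Y=\operatorname{conv}\{y^A\},\qquad D=\max_A\sum_i\max(y_i^A,0),\qquad \tau=3JD.$$
If $D=0$ there is nothing to prove. Otherwise $|y^A|\le\sqrt2D\le\tau$, and concavity gives $U\ge\min_AV_A\ge U(s^0)$ on $Y$. It remains to verify (1).

Given $e$, relabel the attributes so that $e_1\ge\dots\ge e_L$. Let $g=e_j-e_{j+1}$ be the largest of the first $J$ consecutive gaps. Choose $y=y^A$ with $A=\{1,\dots,J+1\}$. Its coordinates sum to zero and are nonnegative outside $A$, so
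$$e\cdot y=\sum_i(e_i-e_{J+1})y_i\le(e_1-e_{J+1})D\le JgD. \tag{2}$$

At the current state $\sigma$, give the proxy
$$\tilde U(x)=-\sum_{i\le j}\exp\bigl(-\beta(x_i-\sigma_i)\bigr),\qquad \beta=3J^2\ln(2J)/h .$$
The proxy does not decrease, so each exponential stays at most $j$. Hence $v_i\ge-(\ln J)/\beta$ for $i\le j$, and the total decrease $\lambda$ among the proxy attributes satisfies $J\lambda\le h/3$.

Let $m=\sum_i\max(v_i,0)$. Since $v\in H$ and $|v|=h$, we have $m\ge h/\sqrt2$. By property 1, all increases occur among the first $j$ attributes. Therefore
$$e\cdot v\ge me_j-\lambda e_1-(m-\lambda)e_{j+1}=mg-\lambda(e_1-e_{j+1})\ge g(m-J\lambda)\ge gh/3 .$$
By (2), $(h/\tau)\,e\cdot y\le gh/3$. So (1) holds, and Lemma 1 applies. ∎

The human therefore does exactly as well as if the robot first had to announce which $J+1$ attributes it was willing to sacrifice. With $n$ proxies, for large $n$, she comes within $6GJD/\sqrt n$ of the value. Here $G$ is a Lipschitz constant of $U$ on $K$ in resource coordinates.

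**Corollary 1.** *For every $C$, the following hold against efficient robots.*

1. *If the $J+1$ largest initial sensitivities are equal, then $W=U(s^0)$.*
2. *If $J\le L-2$ and the optimum is unique and differs from $s^0$, then $W<U^*$.*

*Proof.* For the first claim, let $A$ be the tied set, with common sensitivity $\bar q$. Let $s$ be feasible for $V_A$, and put $\Delta=s-s^0$. With derivatives taken at $s^0$,
$$U(s)-U(s^0)\le\bar q\,\nabla C\cdot\Delta+\sum_{k\notin A}(q_k-\bar q)\,\partial_kC\,\Delta_k\le0.$$
For the second claim, the optimum is lower than $s^0$ in some attribute $k$. Choose $A$ not containing $k$. ∎

So the tie at which the procedure of [1] stops cannot be overcome by any strategy, even one that accepts temporary losses. In the example, nothing can be gained unless $J=L-1$.

The robot in the first part of the proof need not be hostile. It can arise from a slightly miscalibrated penalty.

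**Corollary 2.** *Let $C$ be separable and $\varepsilon>0$. The value in Theorem 1 is also the value against impact norms $\sum_i\omega_i|w_i|$ with unknown weights in $[1,1+\varepsilon]$, or with arbitrary positive weights.*

*Proof.* The extreme points of the unit ball are $(\mathbf 1_j-\mathbf 1_k)/(\omega_j+\omega_k)$ for $j\ne k$, where $\mathbf 1_j$ is a standard basis vector. A response is a mixture of those that maximize $(p_j-p_k)/(\omega_j+\omega_k)$. Each maximizing pair has $j\in\mathcal J$. Thus properties 1 and 2 hold and the proxy increases, which is all that the second part of Theorem 1 used.

Conversely, take $\omega=1$ on $A$ and $\omega=1+\varepsilon$ elsewhere. A source $k\in A\setminus\mathcal J$ is strictly better than any other source, so no attribute outside $A$ ever decreases. ∎

### 3.2 Nearly Euclidean Robot

One might hope that a sufficiently accurate impact measure would solve the problem. We will see in Section 4 that the Euclidean norm itself needs only $J=1$. Here we compute the cost of departing from it.

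If the norm is $\kappa$-accurate, a response $w$ to $p\in P$ has $p\cdot w\ge1$ and $|w|\le\kappa$. Hence
$$p\cdot w\ge|w|/\kappa,\qquad\text{that is,}\qquad \angle(p,w)\le\arccos(1/\kappa). \tag{3}$$
Define
$$Q_\kappa=\{z\in H:|z|=1,\ p\cdot z\le\sqrt{1-\kappa^{-2}}\text{ for all }p\in P\}.$$
For separable $C$, also define $\Phi(z)=\max\{U(x):x\in K\cap H,\ z\cdot x\le0\}$.

**Theorem 2.** *If $C$ is separable, the value against $\kappa$-accurate norms is $W=\inf_{z\in Q_\kappa}\Phi(z)$, where the infimum of the empty set is read as $U^*$.*

*Proof.* **First part ($\le$).** Fix $z\in Q_\kappa$, and give the robot the constant unit ball
$$Z=\operatorname{conv}\bigl(B\cup\kappa(B\cap z^\perp)\bigr).$$
For $p\in P$, write $\bar p=p-(p\cdot z)z$. The maximum of $p\cdot w$ over $Z$ is $\max(1,\kappa|\bar p|)$.

If $\kappa|\bar p|\ge1$, then $\kappa\bar p/|\bar p|$ is a response orthogonal to $z$. Otherwise $(p\cdot z)^2>1-\kappa^{-2}$, which forces $p\cdot z<0$, and $p$ itself is the response. So the robot can always choose a response with $z\cdot w\le0$. This restricted inclusion still has solutions. Along them $z\cdot x\le0$, and hence $U\le\Phi(z)$.

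**Second part ($\ge$).** We may assume that the claimed value exceeds $U(s^0)$. Take $V$ strictly between the two, and let $Y$ be the set of frontier states with $U\ge V$. Let $F$ be the compact set of unit vectors $z\in H$ with $z\cdot y\ge0$ for all $y\in Y$.

The sets $F$ and $Q_\kappa$ are disjoint. Indeed, for $z\in Q_\kappa$ there is an $x$ with $z\cdot x\le0$ and $U(x)>V$. For small $\eta>0$, the point $x-\eta z$ lies in $Y$ and has negative inner product with $z$.

By compactness, there is $\alpha\in(0,\pi/2)$ such that every $z\in F$ is within angle $\arcsin(1/\kappa)-\alpha$ of some $p\in P$. Put $\tau=\max_Y|y|/\sin\alpha$. We verify (1) in three cases.

- If $e=0$, pause.
- If $e/|e|\notin F$, pause and choose $y$ with $e\cdot y<0$.
- If $e/|e|\in F$, give a proxy that is linear in $x$ and has the corresponding direction $p$. Integrating (3) gives $p\cdot v\ge|v|/\kappa$, so $\angle(e,v)\le\pi/2-\alpha$. Thus $e\cdot v\ge|e|h\sin\alpha\ge(h/\tau)\,e\cdot y$ for every $y\in Y$.

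Lemma 1 now gives $W\ge V$. ∎

To find the threshold, we need to know when $Q_\kappa$ is empty. Put
$$\gamma=\frac{J}{(L-1)(L-J)} .$$
For a vector $d$, let $d_S$ agree with $d$ on $S$ and be zero elsewhere.

**Lemma 2.** *Let $z\in H$ be a unit vector, and let $d_i=z_i-\min_kz_k$. There is a set $S$ with $|S|\le J$, $d_S\ne0$, and $z\cdot\pi d_S\ge\sqrt\gamma\,|\pi d_S|$. Conversely, $p\cdot z^*\le\sqrt\gamma$ for all $p\in P$.*

*Proof.* Let $n=L-1$, and let $I$ consist of all indices except one at which $d$ vanishes. If $J=n$, take $S=I$. Otherwise let $S$ be a uniformly random $J$-element subset of $I$.

Write $a=\sum_i d_i^2$ and $b=(\sum_i d_i)^2\le na$. Then $1=|z|^2=a-b/L\ge a/L$, so $(b-a)/L\le n-1$. With $\theta=(J-1)/(n-1)$, we have $\mathbb E[z\cdot d_S]=J/n$ and
$$\mathbb E|\pi d_S|^2=\frac Jn\Bigl(a-\frac{a+\theta(b-a)}L\Bigr)=\frac Jn\Bigl(1+(1-\theta)\frac{b-a}L\Bigr)\le\frac Jn(L-J).$$
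By Jensen's inequality, $\mathbb E\bigl[z\cdot d_S-\sqrt\gamma\,|\pi d_S|\bigr]\ge0$. Outcomes with $d_S=0$ contribute zero, and some outcome has $d_S\ne0$. So some outcome with $d_S\neq0$ contributes a nonnegative amount.

For the converse, let $p\ge0$ have sum $1$ and at most $J$ nonzero entries. Then $p\cdot z^*\le1/\sqrt{L(L-1)}$ and $|\pi p|^2\ge1/J-1/L$. Dividing gives the bound. ∎

The following consequence of concavity will be used twice more. Suppose $g=\pi q(s^0)\ne0$. For $x\in K\cap H$ with $z\cdot x\le0$,
$$U(x)\le U(s^0)+g\cdot x\le U(s^0)+\bigl|g-|g|z\bigr|\,|x|. \tag{4}$$
Thus $\Phi(z)\to U(s^0)$ as $z\to g/|g|$.

**Corollary 3.** *Let $C$ be separable.*

1. *If $\gamma>1-\kappa^{-2}$, then $W=U^*$ against $\kappa$-accurate norms. If $\gamma\le1-\kappa^{-2}$, then $W=U(s^0)$ in the example.*
2. *If $J\le L-2$, then $W=U(s^0)$ against arbitrary norms, in every instance.*

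*Proof.* By Lemma 2, $Q_\kappa$ is empty if $\gamma>1-\kappa^{-2}$, and it contains $z^*$ otherwise. Theorem 2 and (4) give the first claim.

For the second, we may assume that $s^0$ is not optimal. The set $P$ lies in finitely many subspaces of dimension $J<\dim H$. So there are unit vectors $z\notin P$ arbitrarily close to $g/|g|$. Each lies in $Q_\kappa$ for large $\kappa$, and (4) applies. ∎

Accuracy alone buys little. With $L=100$, an error of 1% raises the required $J$ from 1 to 67. In general, the threshold implies $L-J<1/(1-\kappa^{-2})$, which is less than 6 for $\kappa=1.1$.

## 4 Mitigations

The harmful norms constructed above have corners. We now show how much is recovered by restricting the shape of the norm, with no assumption on its accuracy. The constraint need not be separable until Section 4.3.

### 4.1 Trial and Error

Define the *excess sensitivity* $d_i(s)=q_i(s)-\min_kq_k(s)$. It is nonnegative, has a zero entry, and is nonzero at every nonoptimal frontier state. For $w\in H$ we have $d\cdot w=q\cdot w$.

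Let $\mathcal F$ be the family of nonempty sets of at most $J$ attributes, and fix $0<\varepsilon<U(s^0)-u_0$. The *trial strategy* runs in rounds $n=1,2,\dots$. Each round has one time slot of length $1/n$ for each $S\in\mathcal F$. If the slot for $S$ begins at state $s$, the human proceeds as follows.

1. She gives the linear proxy $y\mapsto\sum_{i\in S}d_i(s)\,\partial_iC(s)\,y_i$, omitting zero terms. If all terms are zero, she pauses.
2. If utility falls by $\varepsilon2^{-n}/|\mathcal F|$ from its value at the start of the slot, she pauses for the rest of the slot.

Call $S\in\mathcal F$ *helpful at $s$* if $d_S(s)\ne0$ and every response $w$ to $d_S(s)$ at $s$ satisfies $q(s)\cdot w>0$.

**Lemma 3.** *If every nonoptimal frontier state in $K$ has a helpful set, then under the trial strategy utility stays at least $U(s^0)-\varepsilon$ and converges to $U^*$.*

*Proof.* At no time during round $n$ has more than $\varepsilon2^{-n}$ been lost in that round. This gives the first claim and keeps the state in $K$. Let $s_n$ be the state at the start of round $n$. The sequence $b_n=U(s_n)-\varepsilon2^{1-n}$ is nondecreasing and bounded. By compactness, round $n$ moves the state by at most $\Lambda/n$ for some constant $\Lambda$.

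Suppose that a limit point $\bar s$ of $(s_n)$ is not optimal, and let $S$ be helpful at $\bar s$. The norm is continuous in the state, so limits of responses are responses. Hence there are $c,\rho>0$ with the following property: a proxy formed from $S$ within distance $2\rho$ of $\bar s$ raises utility at rate at least $c$, as long as the state remains within that distance.

For large $n$ with $|s_n-\bar s|\le\rho$, the whole round stays within $2\rho$ of $\bar s$. The slot for $S$ then runs to its end, and $b_{n+1}-b_n\ge c/n$. Consequently, the sum of $1/n$ over these rounds is finite.

There are two possibilities. If $s_n$ eventually stays within $\rho$ of $\bar s$, this sum diverges. Otherwise $s_n$ travels infinitely often from distance below $\rho/2$ to distance above $\rho$, and each trip contributes at least $\rho/(2\Lambda)$ to the sum. Both are contradictions.

So $U(s_n)\to U^*$. The losses within rounds tend to zero, which completes the proof. ∎

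### 4.2 Smooth and Quadratic Impact Minimization

**Theorem 3.** *For every constraint $C$, the trial strategy secures $U^*$ in each of the following cases:*

*(a) the norm is smooth and $J\ge\lfloor L/2\rfloor$;*

*(b) the norm is quadratic and $J\ge1$;*

*(c) the norm is $(\sum_i\omega_i|w_i|^r)^{1/r}$ with positive weights and $1<r<\infty$, and $J\ge1$;*

*(d) the norm is $\kappa$-accurate and $\gamma>1-\kappa^{-2}$, or the norm is arbitrary and $J=L-1$.*

*Proof.* Fix a nonoptimal frontier state. By Lemma 3, it suffices to find a helpful set. If $d$ has at most $J$ nonzero entries, then its support is helpful under any norm. This covers $J=L-1$.

**(a)** The support of $d$ has at most $L-1\le2J$ elements, and we may assume that it has more than $J$. Split it into two nonempty sets of size at most $J$, and write $d=p+p'$ accordingly.

Let $w$ be any response to $p$, and $w'$ any response to $p'$. The unit ball is symmetric, so it contains $-w'$ and $-w$. Optimality of the two responses gives
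$$p\cdot w\ge-p\cdot w',\qquad p'\cdot w'\ge-p'\cdot w. \tag{5}$$

Suppose the first inequality is an equality. Then $w'$ maximizes both $-p$ and $p'$ over the unit ball. By smoothness, $\pi p'=-\lambda\pi p$ for some $\lambda>0$, so $p'+\lambda p$ is a constant vector. But this vector is nonzero and has a zero entry, which is impossible.

Adding the inequalities in (5) therefore gives $q\cdot w+q\cdot w'>0$. If some response to $p$ fails to raise utility, then every response to $p'$ raises it. So one of the two sets is helpful.

**(b)** There is a positive definite map $T$ on $H$ such that the response to $p$ is $T\pi p/\nu(p)$, with $\nu(p)>0$. For each $j$ with $d_j>0$, let $w^j$ be the response to $d_{\{j\}}$. Then
$$\sum_j\nu(d_{\{j\}})\;q\cdot w^j=\pi d\cdot T\pi d>0,$$
so some singleton is helpful.

**(c)** Let $j$ have the largest sensitivity, and let $w$ be the response to $\mathbf 1_j$. Then $w_j>0$. The Lagrange conditions give $\lambda>0$ and $\mu\in\mathbb R$ such that
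$$\lambda\,\omega_k|w_k|^{r-1}\operatorname{sign}(w_k)=-\mu\qquad\text{for all }k\ne j.$$
Some $w_k$ is negative, so $\mu>0$, and hence all $w_k$ with $k\ne j$ are negative. Thus $q\cdot w=\sum_{k\ne j}(q_j-q_k)|w_k|>0$.

**(d)** Apply Lemma 2 to $z=\pi q/|\pi q|$. It gives a set $S$ with
$$\angle(z,\pi d_S)\le\arccos\sqrt\gamma<\arcsin(1/\kappa).$$
By (3), every response to $d_S$ makes an acute angle with $z$. ∎

Part (b) replaces the perfect impact avoidance of [1] with an arbitrary, unknown quadratic penalty, and it needs only one attribute at a time. Part (c) contrasts with Corollary 2: weighted $\ell_1$ penalties require $L-1$ attributes, while weighted $\ell_r$ penalties require one for every finite $r>1$.

In part (a), the human splits what she wants into two halves. Either half may be harmful, but a symmetric smooth penalty cannot make both harmful.

### 4.3 Half Is Necessary

The argument for two halves has no analogue for smaller pieces.

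**Theorem 4.** *Let $C$ be separable and $J<\lfloor L/2\rfloor$. Then $W=U(s^0)$ against smooth norms, in every instance. In the example, this holds even against norms that are both smooth and $\kappa$-accurate with $\kappa^2=(L-1)/(L-2)$.*

*Proof.* The hypothesis is equivalent to $2J<L-1$. Call a unit vector $z\in H$ *generic* if it is not the projection of a vector with at most $2J$ nonzero entries. Such projections fill finitely many proper subspaces of $H$, so generic vectors are dense in the unit sphere.

**Claim.** *If $z$ is generic and $\max_{p\in P}p\cdot z<\sqrt{1-\kappa^{-2}}$, then there is a smooth $\kappa$-accurate norm under which every response to every $p\in P$ has $z\cdot w<0$.*

For $p\in P$, put $\bar p=p-(p\cdot z)z$. Since $\pm z\notin P$, we have $|\bar p|\ge\xi$ on $P$ for some $\xi>0$. Let $\bar P=\{\bar p/|\bar p|:p\in P\}$.

The compact set $\bar P$ contains no antipodal pair. If it did, a positive combination of two elements of $P$ would be a multiple of $z$. That combination is the projection of a nonzero, nonnegative vector with at most $2J<L$ nonzero entries. Such a vector is not constant, so the multiple is nonzero, contradicting genericity. Hence there is $\delta>0$ with $u\cdot u'\ge-1+\delta$ for all $u,u'\in\bar P$.

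Choose $\kappa'\in(1,\kappa)$ and $0<t_0<\sqrt{1-\kappa'^{-2}}$ such that $p\cdot z\le t_0$ on $P$. Then choose $\eta>0$ so small that
$$\eta<t_0,\qquad 2\eta<\kappa'\xi\delta,\qquad \eta<\kappa'\sqrt{1-t_0^2}-1,\qquad \kappa'+2\eta\le\kappa .$$
Define
$$X=\{\kappa'u-\eta z:u\in\bar P\},\qquad Z_0=\operatorname{conv}(B\cup X\cup -X),\qquad Z=Z_0+\tfrac\eta2B.$$
The body $Z$ is symmetric and lies between $B$ and $\kappa B$. It is smooth because each boundary point lies on a Euclidean ball contained in $Z$.

Fix $p\in P$, and compare the values of $p\cdot w$ on the three pieces of $Z_0$.

- The maximum on $X$ is at least $\kappa'|\bar p|-\eta$. The maximum on $-X$ is at most $\kappa'|\bar p|(1-\delta)+\eta$, which is strictly smaller.
- If $p\cdot z\ge-t_0$, then $\kappa'|\bar p|-\eta>1$, so $X$ also strictly beats $B$.
- If $p\cdot z<-t_0$, the only maximizer on $B$ is $p$, and it has $z\cdot p<-\eta$.

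Every maximizer $w_0$ over $Z_0$ therefore has $z\cdot w_0\le-\eta$. The maximizers over $Z$ have the form $w_0+\frac\eta2p$, so they satisfy $z\cdot w\le-\eta/2$. This proves the claim.

Against this constant norm, $z\cdot x\le0$ at all times, whatever proxies the human uses. We may assume that $s^0$ is not optimal. Every generic $z$ satisfies the hypothesis of the claim for large $\kappa$, because $z\notin P$. Letting $z\to g/|g|$ in (4) gives $W=U(s^0)$.

In the example, $g/|g|=z^*$. By Lemma 2 and $J<L-J$,
$$\max_{p\in P}p\cdot z^*\le\sqrt\gamma<\sqrt{1/(L-1)}=\sqrt{1-\kappa^{-2}}$$
for the stated $\kappa$. The strict inequality persists for generic $z$ near $z^*$, so the same argument applies. ∎

Against smooth norms, then, the guarantee is all or nothing. A human who can name $\lfloor L/2\rfloor$ attributes at a time reaches the optimum. With one fewer she can guarantee no improvement, and in the example this is so even when the norm is within a factor $1+O(1/L)$ of Euclidean.

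## 5 Conclusion and Further Work

We have computed the value of repeatedly revising an incomplete objective, both for the efficient robot of [1] and for several classes of imperfect impact measures. Revision alone has an exact ceiling. Whether an impact measure removes that ceiling depends on its local shape: the human must be able to name all but one attribute, half of them, or only one.

Several limits remain. For nonseparable constraints we have the upper bound of Theorem 1 and all of Theorem 3, but no formula for the value. Our proxies are increasing, as in the overoptimization theorems of [1], and allowing rewards for lowering an attribute would give a different game. Our penalized robot never wastes resources, and it measures impact from its current state. We have not minimized the number of interventions. Finally, the human observes every attribute even though she can name only a few, and it would be valuable to find the thresholds when her observations are limited too.

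## Broader Impact

These results concern an idealized robot that accepts correction, so they do not certify any deployed system. They do suggest a caution. Continual monitoring combined with an accurate-looking side-effect penalty may deliver no benefit, because the optimizer can pay for each repair with damage elsewhere. The shape of a penalty deserves scrutiny alongside its calibration.
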